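# Sparsity beyond Trees: Sharp Guarantees for Loss Localisation with Several Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When path losses are measured over a single tree, Arya and Veitch showed that the nonnegative link solution of least $\ell_1$ norm is unique and sparsest. We extend their theorem to completely probed acyclic networks in which up to $s$ sources share a link. If the observations can be explained by $K$ lossy links, the $\ell_1$ minimisers form a polytope of dimension at most $(s-1)K$, and each of its vertices has at most $sK$ lossy links. There is no restriction on $K$, and the guarantee persists when every link carries some background loss. Both constants are sharp. Under the Unique Games Conjecture, for which a proof has recently been released, it is NP-hard for any algorithm to improve on the factor $s$. We also give an exact algorithm that is linear in the network size for fixed $s$ and $K$, and we treat noisy observations.

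## I. Introduction

An operator looking for lossy links often has several machines from which to send probes. Each machine sees a tree of paths, and these trees overlap. The measurements give an underdetermined linear system $y=Ax$, $x\ge0$, for the link losses. How short a list of suspect links can be extracted from it efficiently?

For one tree, Arya and Veitch [1] proved that the minimum $\ell_1$ solution is unique, has the fewest lossy links, and is found by a linear-time algorithm called UpSparse. They left the extension to graphs open. Their conclusion can fail as soon as two sources share a node.

We show that the extent of the failure is governed by one number, the *fan-in* $s$. When routes are unique, $s$ is the largest number of sources that share a link. Table I summarises the results.

| | One tree [1] | Complete probing, fan-in $s$ |
|---|---|---|
| Lossy links in an extreme $\ell_1$ minimiser | $K$ | at most $sK$ |
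| Set of $\ell_1$ minimisers | one point | dimension at most $(s-1)K$ |
| Background loss | not treated | $\sigma_{sk}(\hat x)\le s\,\sigma_k(x)$ |
| Best polynomial-time ratio | $1$ | $s$, given Unique Games hardness |
| Time for a sparsest solution | $O(n)$ | $2^{O(K\log K)}sn$ |

*Table I. There are $n$ links, $K$ is the least sparsity of a solution, and $\sigma_k$ is the total loss outside the $k$ worst links.*

The contributions are as follows.

**Sparsity and uniqueness.** Theorem 1 bounds both the sparsity and the ambiguity of the $\ell_1$ solution, for every observation. Its case $s=1$ contains the tree theorem.

**Robustness.** The same theorem compares the whole profile of link losses, so it remains informative when no link is exactly lossless. This strengthens [1] even on a tree.

**Hardness.** Theorem 4 shows that $\ell_1$ minimisation has the best worst-case ratio available in polynomial time. Theorem 2 finds a sparsest solution quickly when hotspots are few. Theorem 5 shows that a routing hypothesis is necessary, since two arbitrarily overlapping trees admit no constant ratio.

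Section II reviews earlier work and Section III sets up the model. Sections IV and V treat exact and noisy observations. Section VI proves the lower bounds.

## II. Related Work

Sparse explanations of tree measurements appear in [2], and in [3] for binary observations. For general graphs, [4] and [5] give conditions under which all sufficiently sparse vectors are recovered. Zhao [6] studies $\ell_0$–$\ell_1$ equivalence for nonnegative systems through dual certificates. Uniform recovery is restrictive in tomography, because it already fails when $K$ reaches the degree of a single branch node [1, Lemma 1]. Multicast methods for overlapping trees, such as [7], use individual probe outcomes instead of path averages.

The solution family below is also the family of *retimings* of a circuit. Leiserson and Saxe [8] minimise its $\ell_1$ norm in polynomial time, and Darte and Huard [9] prove NP-completeness of related problems that reward zero-weight edges. The network form of UpSparse is the familiar reweighting by shortest-path distances [10].

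Several tools are borrowed. Rounding with a random shift and greedily piercing paths in a tree are standard. The exact algorithm adapts iterative compression [11] and the treatment of directed feedback sets in [12]. The hardness proofs start from [14] and [15], and sample neighbours of a common variable as in [18].

The closest work is [1]. When routes are unique, the bound $sK$ for UpSparse can be deduced from it tree by tree. The $\ell_1$ minimiser does not decompose in this way, and we analyse it by a rank argument. We know of no earlier bound on its sparsity in terms of the number of sources.

## III. The Noiseless Problem with Several Sources

### A. Model Definition

**Network model.** The network is a finite directed acyclic graph with $n$ links and no isolated nodes. *Sources* have no incoming link and *receivers* have no outgoing link. Together they are the *terminals*. The other nodes form the set $I$ of internal nodes.

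Write $g^{in}(v)$ and $g^{out}(v)$ for the degrees of $v$. As in [1], links in series are combined, so no internal node has both degrees equal to 1. A *merge node* is an internal node with $g^{in}\ge2$.

A node is *upstream* of a link $e$ if a directed path, possibly empty, leads from it to the tail of $e$. The *fan-in* is

$$s=1+\max_e\sum_{v\in I\text{ upstream of }e}\bigl(g^{in}(v)-1\bigr).\tag{1}$$

A *route* is a directed path from a source to a receiver. Suppose each source and receiver are joined by at most one route. Then the nodes upstream of $e$ form a tree directed towards $e$, whose leaves are sources. Counting these leaves shows that $s$ is the largest number of sources sharing a link. Definition (1) also covers multipath routing.

**Measurements.** The rows of $A$ are the incidence vectors of the probed routes. Except in Section VI-C, we assume that probing is *complete*, meaning that these rows span the incidence vectors of all routes. This holds for one tree. It also holds for any family of trees, with unshared roots, that agree below every node they share.

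**Link loss.** Links drop packets independently. A link with loss probability $b_e<1$ has *loss* $x_e=-\log(1-b_e)$, and losses add along paths. A *solution* is a vector $x\ge0$ with $Ax=y$, and we assume one exists. A link is *lossy* if $x_e>0$, and $\|x\|_0$ counts the lossy links. We write $K$ for the least $\|x\|_0$ over solutions, and $x(q)$ for the loss on a path $q$.

### B. System Solution

A *potential* is a real function $\pi$ on the nodes that vanishes at the terminals. For a link $e=(u,v)$ put $(\nabla\pi)_e=\pi(v)-\pi(u)$.

**Lemma 1.** *The map $\nabla$ is a linear bijection from the potentials onto $\ker A$.*

*Proof:* The sum of $\nabla\pi$ along a path from a source to $v$ is $\pi(v)$. Hence $\nabla$ is injective and $A\nabla\pi=0$.

Conversely, let $Ah=0$. By completeness, $h$ sums to zero on every route. Any two paths from sources to $v$ can be given a common continuation to a receiver, so $h$ has the same sum on both. Calling this sum $\pi(v)$ defines a potential with $\nabla\pi=h$. ∎

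Thus the solutions are the nonnegative vectors $x+\nabla\pi$, where $x$ is any one solution. For $Z\subseteq I$, let $\mathrm{in}(Z)$ and $\mathrm{out}(Z)$ be the sets of links entering and leaving $Z$. The vector $\nabla\mathbf 1_Z$ is $+1$ on $\mathrm{in}(Z)$, $-1$ on $\mathrm{out}(Z)$, and zero elsewhere.

## IV. Regularising by Sparsity

### A. Local Regularisation

At an internal node we may subtract a common amount from the outgoing links and add it to the incoming links. The node is in *upstate* if one of its outgoing links is lossless. On a tree, moving a node to upstate increases neither $\ell_0$ nor $\ell_1$, and this drives the proof in [1].

Now take a node with incoming losses $(0,0)$ and outgoing losses $(1,2,3)$. Its upstate has losses $(1,1)$ and $(0,1,2)$. This is the unique $\ell_1$ minimiser, but it has four lossy links instead of three. We must show that such increases cannot compound without limit across a large network.

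### B. Global Regularisation

**UpSparse on a network.** *Start from any solution and visit the internal nodes in reverse topological order. At each node, subtract the least outgoing loss from all outgoing links and add it to all incoming links.*

This takes $O(n)$ steps. Denote the output by $x^\circ$. Let $\sigma_k(x)$ be the sum of the entries of $x$ that remain after its $k$ largest are removed.

**Theorem 1.** *In a completely probed network of fan-in $s$, the solutions of minimum $\ell_1$ norm form a polytope of dimension at most $(s-1)K$. Let $\hat x$ be any vertex of this polytope, or let $\hat x=x^\circ$. Then*

$$\|\hat x\|_0\le sK.$$

*More generally, for every solution $x$, every integer $k\ge0$, and every nondecreasing concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$,*

$$\sigma_{sk}(\hat x)\le s\,\sigma_k(x),\qquad \sum_e\varphi(\hat x_e)\le s\sum_e\varphi(x_e).\tag{2}$$

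Call a nonnegative vector *basic* if the columns of $A$ indexed by its support are independent. Call it *settled* if $|\mathrm{out}(Z)|\le|\mathrm{in}(Z)|$ for every $Z\subseteq I$ such that all links of $\mathrm{out}(Z)$ are lossy. Both conditions pass to any nonnegative vector whose support is contained in that of the first. We prove the theorem through five properties.

**1. The UpSparse solution.** *Every internal node of $x^\circ$ is in upstate. For every nonempty path $q$ from a source, $x^\circ(q)$ is the least loss of a route beginning with $q$. In particular, $x^\circ$ depends only on $y$.*

*Proof:* After a node is visited, its outgoing links never change again. So every nonempty $q$ has a lossless continuation to a receiver, which gives the formula. Route losses are determined by $y$, and each link loss is a difference of losses on paths from a source. ∎

**2. The candidates are settled and basic.** *Every $\ell_1$ minimiser is settled, and every vertex of the polytope of minimisers is basic. The vector $x^\circ$ is both.*

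*Proof:* Let $\hat x$ be a minimiser. If all of $\mathrm{out}(Z)$ is lossy, then $\hat x+\delta\nabla\mathbf 1_Z$ is a solution for small $\delta>0$. The norm changes by $\delta(|\mathrm{in}(Z)|-|\mathrm{out}(Z)|)$, which must be nonnegative. If a nonzero $h\in\ker A$ is supported on the lossy links, then $\hat x\pm\delta h$ are both minimisers for small $\delta$, so $\hat x$ is not a vertex.

In $x^\circ$, every internal node has a lossless path to a receiver. Hence $\mathrm{out}(Z)$ contains a lossless link whenever $Z\ne\emptyset$, and $x^\circ$ is settled. A potential that is constant along these paths is zero, so $x^\circ$ is basic by Lemma 1. ∎

**3. Rank bound.** *Let $\hat x$ be settled, let $x\ge0$ satisfy $Ax=A\hat x$, and put $k=\|x\|_0$. Then:*

*(i) the columns of $A$ indexed by the support of $\hat x$ have rank at most $sk$;*

*(ii) at most $(s-1)k$ merge nodes are upstream of lossy links of $\hat x$.*

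*Proof:* Write $\hat x=x+\nabla\pi$, and put

$$D=\{v:\pi(v)<0\},\qquad N=\{v:\pi(v)\ne0\}.$$

On $\mathrm{out}(D)$ we have $\nabla\pi>0$, so these links are lossy in $\hat x$. As $\hat x$ is settled, $|\mathrm{out}(D)|\le|\mathrm{in}(D)|$. On $\mathrm{in}(D)$ we have $\nabla\pi<0$, so these links are lossy in $x$. Therefore

$$B=\mathrm{out}(D)\cup\bigl(\operatorname{supp}x\setminus\mathrm{in}(D)\bigr)$$

has at most $k$ elements.

We claim that $\mathrm{out}(N)\subseteq B$. A link leaving $N$ from a node of $D$ lies in $\mathrm{out}(D)$. A link leaving $N$ from a node of positive potential has $\nabla\pi<0$. It is thus lossy in $x$, and it does not enter $D$. This proves the claim.

Let $M$ be the set of internal nodes upstream of some link of $B$. Every path from a node of $N$ to a receiver leaves $N$, so $N\subseteq M$. Applying (1) to each link of $B$ gives

$$\sum_{v\in M}\bigl(g^{in}(v)-1\bigr)\le(s-1)k.\tag{3}$$

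Let $H$ consist of $B$ and all links with head in $N$. By the claim, $H$ contains every link touching $N$. A link not touching $N$ has $\hat x_e=x_e$, and so lies in $B$ if it is lossy. Hence $\operatorname{supp}\hat x\subseteq H$.

By Lemma 1, the vectors $\nabla\mathbf 1_{\{v\}}$, $v\in N$, are independent kernel vectors supported in $H$. The columns indexed by $H$ therefore have rank at most

$$|H|-|N|\le|B|+\sum_{v\in N}\bigl(g^{in}(v)-1\bigr)\le sk.$$

This proves (i). Every internal node upstream of a link of $H$ lies in $M$, so (3) proves (ii). ∎

For a basic vector the rank in (i) equals $\|\hat x\|_0$. Properties 2 and 3 thus give $\|\hat x\|_0\le sK$.

**4. Ambiguity of the $\ell_1$ solution.** *The polytope of minimisers has dimension at most $(s-1)K$.*

*Proof:* Take $\hat x$ in its relative interior. Every minimiser vanishes on the lossless links of $\hat x$. Consider the undirected graph formed by all nodes and these links. The difference of two minimisers is $\nabla\psi$, where $\psi$ is constant on each component and zero on components containing a terminal. So the dimension is at most the number of components $Z\subseteq I$.

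For such a component, all of $\mathrm{in}(Z)\cup\mathrm{out}(Z)$ is lossy. Both $\hat x\pm\delta\nabla\mathbf 1_Z$ are solutions for small $\delta$, and optimality forces

$$0=|\mathrm{in}(Z)|-|\mathrm{out}(Z)|=\sum_{v\in Z}\bigl(g^{in}(v)-g^{out}(v)\bigr).$$

An internal node that is not a merge node contributes a negative term. Hence $Z$ contains a merge node, and this node is upstream of a lossy link in $\mathrm{out}(Z)$. Now apply Property 3(ii) with $x$ a sparsest solution. ∎

**5. Background loss.** *If $\hat x$ is a settled and basic solution, then (2) holds.*

*Proof:* We first show that, for every $t>0$,

$$\sum_e\min(\hat x_e,t)\le s\sum_e\min(x_e,t).\tag{4}$$

By scaling, take $t=1$. Put $d=\hat x-x=\nabla\pi$ and $c_e=\min(\hat x_e,x_e)$. Then $\hat x=c+d^+$ and $x=c+d^-$, where $d^\pm$ are the positive and negative parts of $d$.

Draw $\theta$ uniformly from $[0,1)$. The function $\pi'=\lfloor\pi+\theta\rfloor$ is a potential, and we put $d'=\nabla\pi'$. Each $d'_e$ is zero or has the sign of $d_e$, and it is nonzero with probability $\min(|d_e|,1)$.

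For each link choose an event of probability $\min(c_e,1)$ that overlaps $\{d'_e\ne0\}$ as little as possible, and let $c'_e$ be its indicator. Choose the empty event when $c_e=0$. The union of the two events has probability $\min(c_e+|d_e|,1)$.

Set $\hat x'=c'+(d')^+$ and $x'=c'+(d')^-$. These vectors are nonnegative, they satisfy $A\hat x'=Ax'$, and

$$\Pr(\hat x'_e>0)=\min(\hat x_e,1),\qquad \Pr(x'_e>0)=\min(x_e,1).$$

The support of $\hat x'$ lies in that of $\hat x$, so $\hat x'$ is settled and basic. Property 3 gives $\|\hat x'\|_0\le s\|x'\|_0$. Taking expectations proves (4).

For the first inequality in (2), we may assume $\sigma_{sk}(\hat x)>0$. Let $t$ be the $(sk+1)$-th largest entry of $\hat x$. The left side of (4) is $skt+\sigma_{sk}(\hat x)$, and the right side is at most $s(kt+\sigma_k(x))$.

For the second, interpolate $\varphi$ linearly between $0$ and the successive values occurring in $x$ and $\hat x$, and continue it as a constant. The result is concave and nondecreasing, so it is a nonnegative combination of functions $\min(\cdot,t)$. Apply (4) to each. ∎

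This completes the proof of Theorem 1.

### C. Sparsest Solutions when Hotspots Are Few

We use the algorithm for *skew edge multicut* ([12]; see [13, Ch. 8]). Its input is a digraph of size $m$, node pairs $(a_1,b_1),\dots,(a_r,b_r)$, and an integer $k$. In time $4^k(k+r)^{O(1)}m$, it finds at most $k$ arcs whose deletion leaves no path from $a_i$ to $b_j$ for any $i\le j$, or reports that none exist. Node sets may replace single nodes: join each set to a new node by $k+1$ parallel arcs per member.

**Theorem 2.** *Given any solution, a sparsest solution can be found in $2^{O(K\log K)}sn$ arithmetic operations.*

*Proof:* Compute $x^\circ$ and list its lossy links $e_1,\dots,e_p$. Theorem 1 gives $p\le sK$. Let $L_j$ consist of its lossless links together with $e_1,\dots,e_j$.

Problem $j$ asks for a vector $x^\circ+\nabla\pi$ that is nonnegative on $L_j$ and has the fewest nonzero entries there. Each optimum is at most $K$. Problem 0 is solved by $\pi=0$, and problem $p$ is the one we want.

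Let $w$ solve problem $j-1$, and put $F=\{e\in L_j:w_e\ne0\}$. Then $|F|\le K+1$. Identify all terminals to one node $o$, and let $Q$ consist of $o$ and the ends of the links in $F$.

For $k=0,1,\dots$ we seek a potential $\psi$ such that $w+\nabla\psi$ is nonnegative on $L_j$ with at most $k$ nonzero entries there. Enumerate all ordered partitions $(Q_1,\dots,Q_r)$ of $Q$ and all $F'\subseteq F$ with $|F'|\le k$. For each choice perform two tests.

1. Find values $\psi_1\le\dots\le\psi_r$ for the classes, with value $0$ at $o$, that make $w+\nabla\psi$ nonnegative on $F'$ and zero on $F\setminus F'$. This is a system of $O(K)$ difference constraints.
2. Form a digraph containing each link of $L_j\setminus F$ once and its reverse $k+1$ times. Delete at most $k-|F'|$ arcs so that no path leads from $Q_a$ to $Q_b$ with $a<b$. This is skew edge multicut for the pairs $(Q_i,Q_{i+1})$.

Suppose the desired $\psi$ exists. Partition $Q$ by its values, and let $F'$ be the links of $F$ that remain lossy. Test 1 succeeds. In test 2, delete the links with $\nabla\psi>0$. Then $\psi$ does not increase along any remaining arc, so this test succeeds too.

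Conversely, suppose both tests succeed. Let $\psi(v)$ be the largest $\psi_a$ such that $v$ can reach $Q_a$ after the deletions, or $\psi_1$ if there is none. This agrees with test 1 on $Q$, and it does not increase along remaining arcs. A reverse copy of every link survives, so $\nabla\psi\ge0$ on $L_j\setminus F$, with equality on undeleted links. Thus $\psi$ is as required.

The first successful $k$ solves problem $j$. Since $|Q|\le2K+3$, this takes $2^{O(K\log K)}n$ operations. There are at most $sK$ problems to solve. ∎

## V. The Noisy Problem

### A. Regularisation within One Tree

Consider a tree with root $O$. Name each link by its lower node, and let $f(i)$ be the parent of $i$. The loss on the path to leaf $j$ is known only to lie in $[l_j,u_j]$, where $0\le l_j\le u_j$.

The quadratic-time algorithm UpSparse$^+$ is stated to minimise $\ell_0$ in this setting [1, arXiv version, Section V-B, Property 2]. That statement needs a correction. Let the node below the top link have two children. One is a leaf with interval $[0,1]$. The other is a node $v$ with two leaves, whose intervals are $[1,2]$ and $[2,2]$. UpSparse$^+$ puts loss 1 on the top link and loss 1 on $v$, whereas loss 2 on $v$ alone suffices. The following algorithm is exact.

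**Marking algorithm.**

1. Let $\mu_i$ be the least $u_j$ over leaves at or below $i$, except that $\mu_O=0$.
2. Work upwards. At a leaf put $d_i=l_i$. At an internal node let $d_i$ be the largest $d_c$ over unmarked children $c$, or $0$ if there are none. Mark $i$ if $d_i>\mu_{f(i)}$.
3. Work downwards from $z_O=0$. Put $z_i=d_i$ if $i$ is marked, and $z_i=z_{f(i)}$ otherwise. Return $x_i=z_i-z_{f(i)}$.

**Lemma 2.** *The marking algorithm returns a sparsest nonnegative vector consistent with the intervals, in $O(n)$ steps.*

*Proof:* Each step is one pass over the tree. We have $d_i\le\mu_i$, at a leaf by assumption and elsewhere by the marking rule. Since $\mu_{f(i)}\le\mu_i$, induction gives $z_i\le\mu_i$. So the upper bounds hold, marked links have positive loss, and other links have none.

If $i$ is the lowest marked link on the path to leaf $j$, then $z_j=d_i\ge l_j$. If that path has no marked link, then $l_j\le\mu_O=0$. Hence the lower bounds hold.

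From a marked link $i$, follow unmarked children attaining the maximum down to a leaf $j$ with $l_j=d_i$. Any consistent vector has loss at most $\mu_{f(i)}<l_j$ between $O$ and $f(i)$. It must therefore have a lossy link on the path from $f(i)$ to $j$. Every link of that path has $i$ as the nearest marked link at or above it. So the paths belonging to different marks share no link, and at least one lossy link is needed per mark. ∎

### B. Global Regularisation

**Theorem 3.** *Suppose all routes are probed and $\|\tilde y-Ax\|_\infty\le\varepsilon$ for an unknown $x\ge0$. From $\tilde y$ and $\varepsilon$ one can compute, in time polynomial in the size of $A$, a vector $\hat x\ge0$ with*

$$\|\hat x\|_0\le s\|x\|_0,\qquad \|A\hat x-Ax\|_\infty\le4s\varepsilon.$$

*Proof:* Let $x^\circ$ be the UpSparse solution for $Ax$. For a nonempty path $q$ from a source, let $\gamma(q)$ be the least entry of $\tilde y$ over routes beginning with $q$. Put $\gamma=0$ on empty paths. Property 1 gives $|\gamma(q)-x^\circ(q)|\le\varepsilon$.

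Cut the network at its merge nodes and terminals, giving each incident link its own copy of the node. This partitions the links into rooted trees. By (1), a route passes at most $s-1$ merge nodes, so it consists of at most $s$ root-to-leaf segments.

For each root $v$ fix a path $q_v$ from a source to $v$. For a segment $p$ starting at $v$, the number $\gamma(q_vp)-\gamma(q_v)$ is within $2\varepsilon$ of $x^\circ(p)$. Give $p$ the interval of radius $2\varepsilon$ about this number, intersected with $[0,\infty)$. Apply Lemma 2 in every tree to obtain $\hat x$.

The vector $x^\circ$ is consistent with all the intervals, so $\|\hat x\|_0\le\|x^\circ\|_0\le s\|x\|_0$. On each segment $\hat x$ and $x^\circ$ differ in total loss by at most $4\varepsilon$. Summing along a route gives the error bound. ∎

## VI. Comparisons

### A. With the Sparsest Solution

Fix $s\ge2$. A single node with $s$ lossless incoming links and one lossy outgoing link shows that UpSparse can attain the factor $s$. The next two networks show that both constants for $\ell_1$ are sharp. Each has $s$ sources $o_0,\dots,o_{s-1}$ and unique routes.

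**Sparsity.** Take $J$ chains $o_0\to m_{j,1}\to\dots\to m_{j,s-1}\to r_j$. For $1\le t<s$, add a link $o_t\to h_t$, links $h_t\to m_{j,t}$ for all $j$, and two links from $h_t$ to new receivers. Let $x$ have loss $s$ on the last link of each chain, loss $t$ on the two receiver links of $h_t$, and no other loss. Then $K\le J+2s-2$.

For any solution $x+\nabla\pi$,

$$\|x+\nabla\pi\|_1-\|x\|_1=\sum_{j,t}\bigl(\pi(m_{j,t})-\pi(h_t)\bigr)-\sum_t\pi(h_t).$$

Nonnegativity requires $\pi(m_{j,t})\ge\pi(h_t)$ and $\pi(h_t)\le t$. The choice $\pi(m_{j,t})=\pi(h_t)=t$ is feasible, so it gives the unique minimiser. It puts loss 1 on all $sJ$ chain links. The ratio to $K$ tends to $s$ as $J\to\infty$.

**Dimension.** Keep the chains and their losses. Replace each $h_t$ and its links by a path $o_t\to h_{1,t}\to\dots\to h_{J,t}\to r'_t$ and links $h_{j,t}\to m_{j,t}$. Put loss 1 on the last link of this path. Now $K\le J+s-1$, and the change in norm is $\sum_{j,t}(\pi(m_{j,t})-\pi(h_{j,t}))\ge0$.

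Every array $\pi(m_{j,t})=\pi(h_{j,t})\in[0,1]$ that is nondecreasing in $j$ and $t$ gives a minimiser. These arrays form a set of dimension $(s-1)J$, whose ratio to $J+s-1$ tends to $s-1$.

### B. With Every Efficient Algorithm

We use two published consequences of the Unique Games Conjecture (UGC) [16]. A proof of UGC is given in the recent preprint [17], and with it Theorems 4 and 5 become unconditional. No other result here depends on UGC.

**(H1)** [14]. Consider equations $z_u=z_v+c$ with integer $c$ and rational weights summing to 1. For every $\eta>0$, it is NP-hard to distinguish the case that some integer assignment satisfies weight at least $1-\eta$ from the case that none satisfies weight more than $\eta$.

We may take $u\ne v$. Equations with $u=v$ are always true or always false, so they either decide the instance or have weight at most $2\eta$ and can be discarded.

**(H2)** [15]. For every constant $C$, it is NP-hard to find a feedback arc set of a digraph whose size is within a factor $C$ of the minimum.

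**Theorem 4.** *Assume UGC. For every fixed $s\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $K$ within a factor $s-\varepsilon$. This holds with $s$ sources, each joined to every receiver by exactly one route, all routes having three links and being probed.*

*Proof:* Take an instance of (H1) with $N$ variables, and let $q$ be the largest $|c|$. Include each equation in both forms, $z_u=z_v+c$ and $z_v=z_u-c$, with half its weight. This gives a distribution on triples $(u,v,c)$.

Draw $u$ from its marginal. Then draw $(v_1,c_1),\dots,(v_s,c_s)$ independently from the conditional distribution given $u$. Let $p_\tau$ be the probability of the tuple $\tau=(v_i,c_i)_{i\le s}$. The number $T$ of possible tuples is polynomial. Put $W=\lceil(N+T)/\eta\rceil$ and $b=Nq$.

*Construction.* For every variable $v$, source $i$ has a link to a node $h_{i,v}$. A *junction* on $(v_1,\dots,v_s)$ is a new node with incoming links from $h_{1,v_1},\dots,h_{s,v_s}$ and one link to a new receiver.

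- For each variable $v$, add two junctions on $(v,\dots,v)$, with all observations equal to $b$.
- For each $\tau$, add $\lceil Wp_\tau\rceil$ junctions on $(v_1,\dots,v_s)$. The observation from source $i$ is $b+q+1-c_i$.

Let $z_i(v)$ be the loss on the link into $h_{i,v}$. These values extend to a solution exactly when they all lie in $[0,b]$. Each junction can then be completed with at most $s$ lossy links, by leaving its outgoing link lossless.

At a junction for $\tau$, the $i$-th incoming link and the outgoing link must have total loss

$$a_i=b+q+1-\bigl(z_i(v_i)+c_i\bigr)>0.$$

If all $a_i$ are equal, one lossy link suffices. If they are pairwise distinct, $s$ are needed. Indeed, either the outgoing link is lossless and all incoming links are lossy, or it is lossy and at most one incoming link is lossless.

*Case 1: an integer assignment $z$ satisfies weight at least $1-\eta$.* In each connected component of the graph of satisfied equations, shift the values to have minimum 0. All values then lie in $[0,b]$. Take $z_i=z$ for all $i$. With probability at least $1-s\eta$, all $z(v_i)+c_i$ equal $z(u)$. Therefore

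$$K\le 3sN+sT+(1+s^2\eta)W\le(1+4s^2\eta)W.$$

*Case 2: no integer assignment satisfies weight more than $\eta$.* Fix a solution and indices $i\ne j$. Let $g(u)$ be a most likely value of $z_i(v_i)+c_i$ given $u$. Conditional independence yields

$$\Pr(a_i=a_j)\le\beta:=\Pr_{(u,v,c)}\bigl(g(u)=z_i(v)+c\bigr).$$

Give each variable $v$ the value $\lfloor g(v)\rfloor$ or $\lfloor z_i(v)\rfloor$ by an independent fair coin. Since $u\ne v$ and $c$ is an integer, the expected satisfied weight is at least $\beta/4$. Hence $\beta\le4\eta$. By a union bound, the $a_i$ are pairwise distinct with probability at least $1-2s^2\eta$. Therefore

$$K\ge s(1-2s^2\eta)W.$$

For small enough $\eta$, the ratio between the two bounds exceeds $s-\varepsilon$. ∎

### C. With Arbitrarily Overlapping Trees

One might hope to assume only that the probed paths form $s$ trees. This already fails for $s=2$.

**Theorem 5.** *Assume UGC. When the probed paths form two rooted trees in an arbitrary directed graph, it is NP-hard to find a solution with at most $CK$ lossy links, for every constant $C$.*

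*Proof:* Take a digraph whose minimum feedback arc set has size $f\ge1$. Repeatedly delete vertices with no outgoing arc, and then subdivide every arc. Neither step changes $f$, and feedback sets transfer back without growing. The vertices can now be coloured 1 and 2 so that every arc joins different colours. Let there be $N$ vertices and $E$ arcs, and put $W=N+2E$.

For each vertex $h$, build a chain from the source of its colour to a new node $b_h$. The chain passes through one new node $u_a$ for each arc $a$ entering $h$. For each arc $a=(g,h)$, add links $b_g\to u_a$ and $e_a=(u_a,v_a)$, and links from $v_a$ to $W+1$ new receivers.

- The source of $h$ probes the first $W$ of these receivers, following the chain of $h$ as far as $u_a$. It observes loss $N+1$.
- The source of $g$ probes the last receiver, following the chain of $g$ and then $b_g\to u_a$. It observes loss $N$.

Each source enters any node by at most one link, so its paths form a tree.

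Let $x$ be a solution, and let $Z_h$ be its total loss on the chain of $h$. Call an arc *cut* if its first $W$ receiver links are all lossy. If $a=(g,h)$ is not cut, then $Z_h+x_{e_a}\ge N+1$ and $Z_g+x_{e_a}\le N$, so $Z_g<Z_h$. The cut arcs thus form a feedback arc set of size at most $\|x\|_0/W$.

Conversely, remove a minimum feedback arc set, and number the vertices in topological order by $Z_h\in\{1,\dots,N\}$. Put loss $Z_h$ on the first link of the chain of $h$. For a retained arc $a=(g,h)$, put $N+1-Z_h$ on $e_a$ and $Z_h-Z_g-1$ on its last receiver link. For a removed arc, put all the remaining loss on its receiver links. This gives

$$K\le N+2E+Wf\le2Wf.$$

A solution with at most $CK$ lossy links therefore yields a feedback arc set of size at most $2Cf$. The result follows from (H2). ∎

## VII. Conclusion

Under complete probing, the exactness of $\ell_1$ minimisation on a tree is the case $s=1$ of a general guarantee. With fan-in $s$, an extreme $\ell_1$ solution reports at most $s$ times the necessary number of links, whatever the size of the network or the number of hotspots. A corresponding bound holds under background loss, and the marking algorithm retains the factor $s$ under measurement noise. Given Unique Games hardness, improving this factor is NP-hard.

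Two questions remain. We do not know whether the error $4s\varepsilon$ in Theorem 3 must grow with $s$, or whether the dependence on $K$ in Theorem 2 can be reduced to $2^{O(K)}$.
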